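\documentclass[a4paper,11pt]{amsart}

\usepackage{amssymb,amsmath,stmaryrd}
\title[Rectangular and square free convolutions]{On a general relation between rectangular and square free convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\inv}{^{\langle -1\rangle}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\la}{\lambda}
\newcommand{\ka}{\kappa}
\newcommand{\eps}{\varepsilon}
\newcommand{\arc}{\boxplus_{\la}}
\newcommand{\bxp}{\boxplus}
\newcommand{\bxt}{\boxtimes}
\newcommand{\bxs}{\boxbslash}
\newcommand{\Ps}{\mathcal{P}_s}
\newcommand{\Pp}{\mathcal{P}_+}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\II}{\mathcal{I}}

\newtheorem{Th}{Theorem}
\newtheorem{propo}[Th]{Proposition}
\newtheorem{lem}[Th]{Lemma}
\newtheorem{cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{rmq}[Th]{Remark}

\begin{document}

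\subjclass[2020]{46L54, 60B20, 60E07}
\keywords{free probability, random matrices, rectangular free convolution, free binomial law}

\begin{abstract}
Formulas of Debbah--Ryan and of Benaych-Georges express the rectangular free convolution $\arc$ through the free convolution $\bxp$, for laws which admit a multiplicative deconvolution by a Marchenko-Pastur law. We prove a relation which holds for every ratio $\la\in[0,1]$ and every pair of symmetric laws: multiplication by a free binomial law defines an injective functional $f_\la$ such that $f_\la(\nu\arc\tau)=f_\la(\nu)\bxp f_\la(\tau)$. This answers a question of Benaych-Georges. We show that $f_\la$ is the only weakly continuous morphism which extends the Bercovici-Pata correspondence. We also show that for $\la<1$ no such functional is a bijection of the set of symmetric laws: the semigroups attached to the different ratios all embed in one another, but no two of them are isomorphic.
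\end{abstract}

\maketitle

\section*{Introduction}

Take two large independent hermitian random matrices, one of which is unitarily invariant. The limit spectral law of their sum is the {\em free additive convolution} $\bxp$ of their limit spectral laws. For positive matrices, that of their product is the {\em free multiplicative convolution} $\bxt$ \cite{vdn91,bv93}. For $n$ by $p$ matrices with $n/p\to\la\in[0,1]$, eigenvalues are replaced by singular values and invariance is required on both sides. The symmetrized singular law of the sum is then given by the {\em rectangular free convolution} $\arc$ of Benaych-Georges \cite{bg09}. It is an operation on the set $\Ps$ of symmetric laws on $\R$.\footnote{The set of laws on $[0,+\infty)$ is denoted by $\Pp$. For $\nu\in\Ps$, $\nu^2\in\Pp$ is the image of $\nu$ by $x\mapsto x^2$, and $\mu\mapsto\sqrt\mu$ is the inverse bijection from $\Pp$ to $\Ps$. Both sets carry the weak topology.} The two extreme ratios give nothing new, since $\bxp_1=\bxp$ and $(\nu\bxp_0\tau)^2=\nu^2\bxp\tau^2$.

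These two cases led Benaych-Georges to the following question \cite[Section 4]{bg07}, \cite[Section 3]{bg08}. Is there, for each $\la$, a functional $f_\la$ on $\Ps$ such that for all $\nu,\tau\in\Ps$, the law $\nu\arc\tau$ is determined by the equation
\begin{equation}\label{question}
f_\la(\nu\arc\tau)=f_\la(\nu)\bxp f_\la(\tau)\ ?
\end{equation}

A first relation for intermediate ratios came from the work of Debbah and Ryan \cite{dr07} on information-plus-noise matrices. Let $\mu_\la$ be the Marchenko-Pastur law with mean $1$ and variance $\la$, and let $\bxs$ be the free multiplicative deconvolution.\footnote{If $\mu=\mu'\bxt\beta$ with $\mu',\beta\in\Pp$ and $\beta\ne\delta_0$, then $\mu'$ is unique and is denoted by $\mu\bxs\beta$.} In the form given to it in \cite{bg08}, where it is extended to unbounded supports, their relation is
\begin{equation}\label{DR}
(\nu\arc\sqrt{\mu_\la})^2=[(\nu^2\bxs\mu_\la)\bxp\delta_1]\bxt\mu_\la\qquad\text{whenever $\nu^2\bxs\mu_\la$ exists.}
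\end{equation}
The most general result of this kind that we know is \cite[Theorem 3]{bg10}:
\begin{equation}\label{BG}
\sqrt{\mu\bxt\mu_\la}\arc\sqrt{\mu'\bxt\mu_\la}=\sqrt{(\mu\bxp\mu')\bxt\mu_\la}\qquad(\mu,\mu'\in\Pp).
\end{equation}
(An identity of the same shape for polynomials appears in \cite[Remark 3.11]{cmp25}.) Thus $\nu\mapsto\nu^2\bxs\mu_\la$ solves \eqref{question} on its domain. But for $\la>0$ this domain is closed and has empty interior (Corollary \ref{domain}). Outside it, \eqref{DR} and \eqref{BG} survive only as formal identities between moments.

In this paper we solve \eqref{question} on the whole of $\Ps$. Instead of dividing by a free Poisson law, we multiply by a free binomial law. For matrices, this means deleting columns until a square is left. The resulting relation belongs to a family indexed by pairs of ratios, which also contains \eqref{DR} and \eqref{BG}. Its proof is short and uses the same transforms as \cite{bg10}. Most of the paper is devoted to showing that this answer is canonical, and that it cannot be improved into a bijection. For this we compute a threshold for the failure of Raikov's theorem for $\arc$, which allows us to read $\la$ off the abstract semigroup $(\Ps,\arc)$.

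\section{The results}\label{results}

For $\la\in(0,1]$, the law $\mu_\la$ has density $\sqrt{4\la-(x-1-\la)^2}/(2\pi\la x)$ on the interval $[(1-\sqrt\la)^2,(1+\sqrt\la)^2]$, and $\mu_0=\delta_1$. For $0<\la\le\ka\le1$, let us introduce the free binomial law
$$\beta_{\la,\ka}=\Big(\big(1-\tfrac\la\ka\big)\delta_0+\tfrac\la\ka\,\delta_\ka\Big)^{\bxp 1/\la}.$$
It exists and belongs to $\Pp$, because real powers $\ge1$ are realized by free compressions \cite[Lecture 14]{ns06}. We also set $\beta_{0,\ka}=\mu_\ka$ for $\ka\in[0,1]$. For $0\le\la\le\ka\le1$ and $\nu\in\Ps$, let
$$f_{\la,\ka}(\nu)=\sqrt{\nu^2\bxt\beta_{\la,\ka}}.$$
When $\ka=1$ we simply write $\beta_\la$ and $f_\la$. For example, $\beta_{1/2}$ is the arcsine law on $[0,2]$.

\begin{Th}\label{main}
Let $0\le\la\le\ka\le1$. The map $f_{\la,\ka}$ is a homeomorphism from $\Ps$ onto a closed subset of $\Ps$, and for all $\nu,\tau\in\Ps$,
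\begin{equation}\label{morph}
f_{\la,\ka}(\nu\arc\tau)=f_{\la,\ka}(\nu)\bxp_\ka f_{\la,\ka}(\tau).
\end{equation}
In particular, $\nu\arc\tau$ is the only symmetric law satisfying \eqref{question}. Explicitly,
\begin{equation}\label{explicit}
(\nu\arc\tau)^2=\Big(\sqrt{\nu^2\bxt\beta_\la}\bxp\sqrt{\tau^2\bxt\beta_\la}\Big)^2\bxs\beta_\la,
\end{equation}
and this deconvolution always exists.
\end{Th}

\begin{rmq}
For the pair of ratios $(0,\la)$, formula \eqref{morph} is \eqref{BG}, which contains \eqref{DR}. We shall see that $f_\la(\sqrt{\mu_\la})$ is the standard semicircle law $\sqrt{\mu_1}$. So the information-plus-noise law of \eqref{DR} is given, for every $\nu\in\Ps$, by
$$(\nu\arc\sqrt{\mu_\la})^2=\big(\sqrt{\nu^2\bxt\beta_\la}\bxp\sqrt{\mu_1}\big)^2\bxs\beta_\la.$$
\end{rmq}

In \eqref{BG}, the operation $\bxp$ is applied to laws on $[0,+\infty)$. This feature can also be kept for arbitrary laws, with a less simple functional.

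\begin{Th}\label{positive}
For each $\la\in[0,1]$, there is a law $\gamma_\la\in\Pp$ such that the map
$$F_\la(\nu)=(\nu^2)^{\bxp16}\bxt(\nu^2)^{\bxp16}\bxt\gamma_\la$$
is a continuous injective morphism from $(\Ps,\arc)$ to $(\Pp,\bxp)$. Consequently, for all $\la,\ka\in[0,1]$, in either order, there is a continuous injective morphism from $(\Ps,\arc)$ to $(\Ps,\bxp_\ka)$.
\end{Th}

Equation \eqref{question} thus has several solutions, and the next result singles out $f_\la$. By \cite{bg07}, for every ratio, the infinitely divisible laws are parametrized by the same set of L\'evy measures (see \eqref{LK} below). We call {\em Bercovici-Pata correspondence} the map which sends a $\arc$-infinitely divisible law to the $\bxp_\ka$-infinitely divisible law with the same L\'evy measure.

\begin{Th}\label{unique}
Let $\la,\ka\in[0,1]$. The Bercovici-Pata correspondence extends to a morphism from $(\Ps,\arc)$ to $(\Ps,\bxp_\ka)$ if and only if $\la\le\ka$. In this case, $f_{\la,\ka}$ is the only continuous morphism which extends it.
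\end{Th}

One could still hope for a bijective solution of \eqref{question}, which would make $\arc$ a mere copy of $\bxp$. For $\la<1$ there is none, even among discontinuous maps.

\begin{Th}\label{noniso}
If $\la,\ka\in[0,1]$ are distinct, then $(\Ps,\arc)$ and $(\Ps,\bxp_\ka)$ are not isomorphic as abstract semigroups. Moreover, for each $\la\in[0,1]$, the continuous automorphisms of $(\Ps,\arc)$ are the dilations.
\end{Th}

\section{A proof of the general relation}

\subsection{The analytic transforms}
We denote the open upper and lower half-planes by $\C^+$ and $\C^-$. Unless otherwise stated, identities between transforms hold on some interval $(-\eps,0)$, and the exponent $\langle-1\rangle$ denotes the inverse for composition on such an interval. For $\mu\in\Pp$, let
$$M_\mu(z)=\int\frac{zx}{1-zx}\,\ud\mu(x)\qquad(z\in\C\setminus[0,+\infty)),$$
and for $\mu\neq\delta_0$ let $S_\mu(m)=\frac{1+m}{m}M_\mu\inv(m)$. By \cite{bv93}, $S_\mu$ determines $\mu$, one has $S_{\mu\bxt\mu'}=S_\mu S_{\mu'}$, and the operations $\bxp$ and $\bxt$ are continuous.

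We shall use the following classical criterion.
\begin{itemize}
\item[(S)] Let $M$ be analytic on $\C\setminus[0,+\infty)$. If $M$ maps $\C^+$ into $\C^+$ and $(-\infty,0)$ into $(-1,0)$, and if $M(0^-)=0$, then $M=M_\mu$ for some $\mu\in\Pp$.
\end{itemize}
Indeed, the Stieltjes representation gives $1+M(z)=a+\int_{[0,\infty)}(u-z)^{-1}\ud\sigma(u)$ with $a\ge0$ and $\sigma\ge0$. Letting $z\to0^-$, we get $a+\int u^{-1}\ud\sigma(u)=1$. One takes for $\mu$ the sum of $a\delta_0$ and of the image of $u^{-1}\ud\sigma(u)$ by $u\mapsto1/u$.

Let $T(m)=(1+m)(1+\la m)$ and, for $\nu\in\Ps$, let $H_\nu(z)=zT(M_{\nu^2}(z))$. The {\em rectangular $R$-transform} $C^\la_\nu$ is the solution of $T(C_\nu^\la(z))=z/H_\nu\inv(z)$ which tends to $0$ at $0$. In other words,
$$C^\la_\nu=M_{\nu^2}\circ H_\nu\inv.$$
Hence a real function $C$ with $C(0^-)=0$ is equal to $C^\la_\nu$ if and only if
\begin{equation}\label{char}
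M_{\nu^2}\Big(\frac{z}{T(C(z))}\Big)=C(z).
\end{equation}
If $\nu$ has compact support, then $C^\la_\nu$ is analytic at $0$, and \eqref{char} expresses the moments of $\nu$ as universal polynomials in its Taylor coefficients.

By \cite[Theorems 3.8 and 3.12]{bg09}, $C^\la_\nu$ determines $\nu$ and $C^\la_{\nu\arc\tau}=C^\la_\nu+C^\la_\tau$. So $(\Ps,\arc)$ is a cancellative semigroup, which we may identify with the additive semigroup of germs
$$\CC_\la=\{C^\la_\nu\,;\ \nu\in\Ps\}.$$
Dilating $\nu$ by $c>0$ changes $C^\la_\nu(z)$ into $C^\la_\nu(c^2z)$. For $\mu\in\Pp$, the function $R_\mu:=C^0_{\sqrt\mu}$ is the usual $R$-transform, with the convention of \cite{ns06}.

Lastly, put
$$e_x(z)=\frac{z}{1-xz}\qquad(x\ge0).$$
By \cite[Theorems 2.5 and 2.6]{bg07}, whatever $\la\in[0,1]$ is, the infinitely divisible elements of $\CC_\la$ are exactly the functions
\begin{equation}\label{LK}
\int_{[0,\infty)}(1+x)\,e_x(z)\,\ud G(x),\qquad G\text{ a finite positive measure},
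\end{equation}
and $G$ is unique. We denote the cone of these functions by $\II$. The laws with transform $te_x$, for $t,x>0$, will be called {\em Poisson laws}.

\subsection{Two preliminary computations}
Let $\nu\ne\delta_0$. Since $(C_\nu^\la)\inv=H_\nu\circ M_{\nu^2}\inv=T\cdot M_{\nu^2}\inv$, we have
\begin{equation}\label{CS}
(C^\la_\nu)\inv(m)=m(1+\la m)\,S_{\nu^2}(m).
\end{equation}
This is the computation behind \cite[Theorem 1]{bg10}. For $\la=0$ it reads $R_\mu\inv(m)=mS_\mu(m)$, from which we get
\begin{equation}\label{power}
S_{\mu^{\bxp t}}(m)=\tfrac1t\,S_\mu(m/t)\qquad(t\ge1).
\end{equation}

For $0<\la\le\ka\le1$, the law $(1-\frac\la\ka)\delta_0+\frac\la\ka\delta_\ka$ has $M(z)=\la z/(1-\ka z)$, so its $S$-transform is $(1+m)/(\la+\ka m)$. By \eqref{power},
\begin{equation}\label{Sbeta}
S_{\beta_{\la,\ka}}(m)=\frac{1+\la m}{1+\ka m}.
\end{equation}
This also holds for $\la=0$, because $R_{\mu_\ka}=e_\ka$. In particular,
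\begin{equation}\label{betagamma}
\mu_\la\bxt\beta_{\la,\ka}=\mu_\ka.
\end{equation}

\subsection{Proof of Theorem \ref{main}}
Write $f=f_{\la,\ka}$ and $\beta=\beta_{\la,\ka}$. For $\nu\neq\delta_0$, \eqref{CS} and \eqref{Sbeta} give
$$(C^\ka_{f(\nu)})\inv(m)=m(1+\ka m)\,S_{\nu^2}(m)\,\frac{1+\la m}{1+\ka m}=(C^\la_\nu)\inv(m).$$
Since $f(\delta_0)=\delta_0$, we have, for all $\nu\in\Ps$,
\begin{equation}\label{sameC}
C^\ka_{f(\nu)}=C^\la_\nu.
\end{equation}
Thus $\CC_\la\subset\CC_\ka$, and $f$ is this inclusion. It is therefore injective and satisfies \eqref{morph}. Formula \eqref{explicit} is the case $\ka=1$.

The map $f$ is continuous because $\bxt$ is. It remains to prove that it is proper. Let $\mu\in\Pp$ and $\mu'=\mu\bxt\beta$. The relation $M_{\mu'}\inv=S_\beta\cdot M_\mu\inv$ gives
$$M_\mu\Big(\frac{z}{S_\beta(M_{\mu'}(z))}\Big)=M_{\mu'}(z)$$
near $0^-$, hence for all $z<0$ by analyticity (for $\mu=\delta_0$ this identity is trivial). Now $0<S_\beta\le2$ on $[-\frac12,0]$, and $|M_\mu(z)|=\int\frac{|z|x}{1+|z|x}\ud\mu(x)$ is nondecreasing in $|z|$ on the negative half-line. So
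\begin{equation}\label{tight}
|M_\mu(z/2)|\le|M_{\mu'}(z)|\qquad\text{if $z<0$ and $|M_{\mu'}(z)|\le\tfrac12$.}
\end{equation}
A family in $\Pp$ is tight if and only if its functions $M$ tend to $0$ uniformly at $0^-$. Hence the preimage by $f$ of a tight set is tight, and Prokhorov's theorem concludes the proof.\hfill$\square$

\subsection{A remark on this relation}
\begin{rmq}[Matrix interpretation]\label{matrix}
The following explanation is not used in the proofs. Let $X$ be a bi-unitarily invariant $n$ by $p$ matrix, let $n\le p'\le p$, and suppose that $n/p\to\la>0$ and $n/p'\to\ka$. Let $X'$ be $\sqrt{p/p'}$ times the matrix of the first $p'$ columns of $X$. One can write $X=(XX^*)^{1/2}V$, where $V$ consists of $n$ rows of a Haar unitary matrix independent of $XX^*$. If $\Pi$ is the projection on the first $p'$ coordinates, then
$$X'X'^*=(XX^*)^{1/2}\,\big(\tfrac p{p'}V\Pi V^*\big)\,(XX^*)^{1/2},$$
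and the middle factor has limit spectral law $\beta_{\la,\ka}$. So $f_{\la,\ka}$ describes the map $X\mapsto X'$. This map is linear and preserves independence and bi-unitary invariance, which accounts for \eqref{morph}. Corners of invariant matrices are already mentioned in \cite[Section 3]{bg08} and \cite[Remark 5]{bg10}, in connection with the possibility of {\em extending} a rectangular matrix to a square one. Such an extension need not exist, whereas columns can always be deleted, and by \eqref{sameC} this loses no information on the limit law.
\end{rmq}

\subsection{About the deconvolution by $\mu_\la$, and a substitute for it}
We can now describe the hypothesis of \eqref{DR}. In the language of Remark \ref{matrix}, it says that the law can be obtained by deleting columns from arbitrarily flat matrices.

\begin{cor}\label{domain}
Let $\la\in(0,1]$ and $\mu\in\Pp$. Then $\mu\bxs\mu_\la$ exists if and only if $\mu\bxs\beta_{\eps,\la}$ exists for all $\eps\in(0,\la]$. The set of such laws $\mu$ is closed and has empty interior in $\Pp$.
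\end{cor}

\begin{proof}
The condition is necessary by \eqref{betagamma}. Conversely, suppose that $\mu=\mu^{(\eps)}\bxt\beta_{\eps,\la}$ for all $\eps$. By \eqref{tight}, the family $(\mu^{(\eps)})$ is tight. By \eqref{Sbeta}, the moments of $\beta_{\eps,\la}$ converge to those of $\mu_\la$ as $\eps\to0$, so $\beta_{\eps,\la}\to\mu_\la$. Any limit point $\mu'$ of $\mu^{(\eps)}$ then satisfies $\mu=\mu'\bxt\mu_\la$.

The set in question is closed by Theorem \ref{main}. By \cite{b03}, a law $\mu'\bxt\mu''$ can have an atom in $(0,+\infty)$ only if both factors have atoms. As $\mu_\la$ has none, our set misses the dense set of finitely supported laws other than $\delta_0$.
\end{proof}

The functional $F_\la$ of Theorem \ref{positive} takes its values in $\Pp$, as $\nu\mapsto\nu^2\bxs\mu_\la$ does, but it is defined everywhere.

\begin{proof}[Proof of Theorem \ref{positive}]
Let $c=\la/16$ and $Z(m)=-m^2(1+cm)^2/(1+m)$. We have
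$$Z'(m)=-\frac{m(1+cm)\,\big[2+(1+4c)m+3cm^2\big]}{(1+m)^2}.$$
So $Z$ is an increasing diffeomorphism from $(-1,0)$ onto $(-\infty,0)$. Let $M$ be its inverse. The bracket has only real roots, because $(1+4c)^2-24c=1-16c+16c^2>0$. Thus all the critical values of the rational function $Z$ belong to $\R\cup\{\infty\}$. By the monodromy theorem, $M$ extends to a branch of the inverse of $Z$ on $\C^+$, and then to $\C\setminus[0,+\infty)$ by reflection. On $\C^+$ it takes no value in $\R\cup\{\infty\}$, since $Z$ preserves this set. As $M'>0$ on $(-\infty,0)$, we get $M(\C^+)\subset\C^+$. By (S), $M=M_{\gamma_\la}$ for a law $\gamma_\la\in\Pp$, and
$$S_{\gamma_\la}(m)=-m(1+\la m/16)^2.$$

For $\nu\ne\delta_0$, \eqref{CS} and \eqref{power} now give
$$R_{F_\la(\nu)}\inv(m)=-\Big[\frac m{16}\Big(1+\frac{\la m}{16}\Big)S_{\nu^2}\Big(\frac m{16}\Big)\Big]^2=-\Big[(C^\la_\nu)\inv\Big(\frac m{16}\Big)\Big]^2.$$
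Therefore $R_{F_\la(\nu)}(z)=16\,C^\la_\nu(-\sqrt{-z})$, which is also true for $\nu=\delta_0$. This shows that $F_\la$ is an injective morphism. It is continuous because $\bxp$ and $\bxt$ are. For the last assertion, take $\nu\mapsto f_{0,\ka}(\sqrt{F_\la(\nu)})$.
\end{proof}

\begin{rmq}
The law $\gamma_0$ is the positive free stable law of index $1/2$ \cite{bpb99}, and $F_0$ is a mixture of stable laws of the kind considered in \cite{ah16}. For $\la>0$, the power $16$ is there to keep the critical points of $Z$ real.
\end{rmq}

\section{Relations between the convolutions with different ratios}

Theorems \ref{unique} and \ref{noniso} rest on a study of the divisors of Poisson laws. The theorems of Cram\'er and Raikov are known to fail for $\bxp$ \cite{bv95,bg04}, and examples of additive deconvolutions of one Marchenko-Pastur law by another are given in \cite{m21,hmsu21}. We need an exact threshold, valid for every ratio. The first step follows the idea of Bercovici and Voiculescu \cite{bv95} that a small analytic perturbation of a suitable $R$-transform is still an $R$-transform.

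\subsection{Perturbations of Poisson laws}
Fix $\la\in[0,1]$ and $t>0$. We use the variable $q=te_1(z)$, for which $1/z=1+t/q$. Put $A=1+\la+\la t$ and
$$X_0(q)=\Big(1+\frac tq\Big)T(q)=\frac tq+1+t+\la t+Aq+\la q^2,$$
$$P(q)=q^2X_0'(q)=q^2(A+2\la q)-t.$$
Note that $P(b)>0$ for $b$ large. If $t\ne1$, then $P(-\rho)>0$ for some $\rho$ strictly between $t$ and $1$, because $X_0$ vanishes at $-t$ and at $-1$ and is not constant.

\begin{lem}\label{perturb}
Let $\rho,b>0$ be such that $P(-\rho)>0$ and $P(b)>0$, and let
$$\Omega=\{q\in\C\,;\ |q|<\rho,\ \Re q<b\}.$$
There is $\delta>0$ with the following property. If $g$ is analytic near $\overline\Omega$, real on the real axis, with $g(0)=0$ and $|g'|\le\delta$ on $\Omega$, then $te_1+g\circ(te_1)=C^\la_\nu$ for some compactly supported $\nu\in\Ps$.
\end{lem}

\begin{proof}
Let $\delta<1$, and set
$$m(q)=q+g(q),\qquad X(q)=(1+t/q)\,T(m(q)).$$
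Since $\Omega$ is convex and symmetric with respect to $\R$, we have $|g(q)|\le\delta|q|$ and $|\Im g(q)|\le\delta|\Im q|$ on $\overline\Omega$. In particular $\Im m(q)$ has the sign of $\Im q$. We are going to invert $X$ over $\C\setminus[0,+\infty)$.

{\em Step 1: inversion over $\C^+$.} For $q\in\partial\Omega\setminus\R$,
$$|q|^2\,\frac{\Im X_0(q)}{\Im q}=|q|^2(A+2\la\Re q)-t\ge\min\{P(-\rho),P(b)\}>0.$$
Moreover,
$$X-X_0=(1+t/q)\cdot g\cdot(1+\la+2\la q+\la g).$$
On $\partial\Omega$, each of these three factors $h$ satisfies $|h|\le K$ and $|\Im h|\le K|\Im q|$, with $K$ independent of $g$ and $\delta$. For the second one, $K$ can be replaced by $K\delta$. So $|\Im(X-X_0)|\le3K^3\delta|\Im q|$ on $\partial\Omega$. Let $\Omega^-=\Omega\cap\C^-$. As $X$ is real on the real axis, we conclude that for $\delta$ small, $\Im X\le0$ on $\partial\Omega^-\setminus\{0\}$.

Since $X$ has a pole at $0$, it follows that $X$ is a proper map from the open set $\{q\in\Omega^-\,;\ \Im X(q)>0\}$ to $\C^+$. All points of $\C^+$ thus have the same number of preimages in $\Omega^-$, counted with multiplicity. The pole at $0$ is simple, has residue $t$, and is the only one in $\overline\Omega$. So for $y>0$ large, $iy$ has exactly one preimage in $\Omega$; it is equivalent to $t/(iy)$, hence lies in $\Omega^-$. Thus $X$ has a unique inverse $Q:\C^+\to\Omega^-$, which is analytic.

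{\em Step 2: inversion over $(-\infty,0)$.} On $(-\min\{t,1\},0)$, the function $-X_0=\frac{t+q}{-q}\,T(q)$ is a product of positive increasing functions. So $P\le0$ on the closure of this interval, and $\rho>\min\{t,1\}$. Choose $\delta$ so that $(1-\delta)\rho>\min\{t,1\}$ as well. Then $t<\rho$ or $m(-\rho)<-1$, so $(t+q)(1+m(q))$ has a largest zero $q_0$ in $(-\rho,0)$. On $(q_0,0)$, $m$ takes its values in $(-1,0)$, and $-X=\frac{t+q}{-q}\,T(m(q))$ is a product of positive functions with positive derivatives. Hence $X$ maps $(q_0,0)$ onto $(-\infty,0)$, with $X'<0$. The corresponding local inverses send nearby points of $\C^+$ into $\Omega^-$, so they agree with $Q$. By reflection, $Q$ extends analytically to $\C\setminus[0,+\infty)$.

{\em Step 3: conclusion.} The function $M(z)=m(Q(1/z))$ satisfies the hypotheses of (S), so $M=M_{\nu^2}$ for some $\nu\in\Ps$. It is analytic at $0$, so $\nu$ has compact support. For $q=te_1(z)$, the identity $M(1/X(q))=m(q)$ is \eqref{char} with $C(z)=m(te_1(z))$.
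\end{proof}

\subsection{Poisson divisors of Poisson laws}

\begin{propo}\label{threshold}
Let $\la\in[0,1]$ and $r\ge0$. The infimum of the numbers $t>0$ such that $te_1-\eps e_r\in\CC_\la$ for some $\eps>0$ is
$$\theta_\la(r)=\frac{2(r-1)^2}{1+\la+\sqrt{(1-\la)^2+4\la r^2}}.$$
\end{propo}

\begin{proof}
The case $r=1$ is clear, so let $r\ne1$. Since $\CC_\la$ is a semigroup containing $\II$, the property $te_1-\eps e_r\in\CC_\la$ is preserved when $t$ increases or $\eps$ decreases.

Let $J=(-1,\la^{-1/2})$, with $J=(-1,+\infty)$ if $\la=0$, and let $\psi(s)=T(s)/(1-\la s^2)$. From
$$\frac1{\psi(s)}=\frac1{1+s}+\frac1{1+\la s}-1,$$
we see that $\psi$ is an increasing homeomorphism from $J$ onto $(0,+\infty)$, with $\psi(0)=1$. Let $s_r$ be the preimage of $r$, with $s_0=-1$. Solving $\la(1+r)s^2+(1+\la)s+1-r=0$, we find
\begin{equation}\label{thetas}
\theta_\la(r)=(r-1)s_r.
\end{equation}
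Since $T(s)-sT'(s)=1-\la s^2$, we have, for $s\in J\setminus\{0\}$,
\begin{equation}\label{Ppsi}
P(s)=-tT(s)+s(s+t)T'(s)=s(1-\la s^2)\Big[\psi(s)-1-\frac ts\Big].
\end{equation}
Put $a=t/(r-1)$. Then $1+t/a=r$, $a/s_r=t/\theta_\la(r)$, and in the variable $q=te_1(z)$,
$$e_r(z)=\frac{aq}{t(a-q)}.$$

{\em Upper bound.} Let $t\neq1$ be slightly larger than $\theta_\la(r)$. We claim that in Lemma \ref{perturb}, one can choose $\rho$ and $b$ so that $a\notin\overline\Omega$. If $r=0$, then $t>1$ and $a=-t$, and we can take $\rho\in(1,t)$. If $r>0$, then $a\in J$ and $a/s_r>1$, so $P(a)=a(1-\la a^2)(\psi(a)-r)>0$. We then take $b$ slightly smaller than $a$ if $a>0$, and $\rho$ slightly smaller than $|a|$ if $a<0$. This proves the claim. For $\eps$ small, the lemma applies to $g(q)=-\eps aq/(t(a-q))$ and gives $te_1-\eps e_r\in\CC_\la$.

{\em Lower bound.} Let $0<t<\theta_\la(r)$. Then $a$ lies strictly between $0$ and $s_r$, so the closed segment $L$ joining $0$ to $a$ is contained in $J$. For $s\in L\setminus\{0\}$, we have $\psi(s)<r\le1+t/s$ if $a>0$, and $\psi(s)>r\ge1+t/s$ if $a<0$. By \eqref{Ppsi}, and since $P(0)=-t$, there is $c>0$ such that
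\begin{equation}\label{onL}
P\le-c\quad\text{and}\quad-tT\le-c\qquad\text{on }L.
\end{equation}
Suppose that $te_1-\eps e_r=C_\nu^\la$ for some $\nu\in\Ps$. We may assume $\eps$ as small as we wish. Put $\eta=|a|\sqrt{\eps/t}$. In the variable $q$, the function $te_1-\eps e_r$ is
$$m(q)=q+\frac{\eta^2}{a}+\frac{\eta^2}{q-a}.$$
With $X(q)=(1+t/q)T(m(q))$, formula \eqref{char} says that
\begin{equation}\label{cont}
M_{\nu^2}(1/X(q))=m(q)
\end{equation}
for small negative $q$. Near $0$, the function $1/X$ is analytic, real on the real axis, and equivalent to $q/t$. So \eqref{cont} extends to a small disc around $0$, slit along $[0,+\infty)$.

Let $\Gamma$ be the broken line from $0$ to $-i\eta$ and then to $a-i\eta$, with the point $0$ removed. If $\eta\le|a|$, then $|q-a|\ge\eta$ on $\Gamma$. Thus, for $q\in\Gamma$ and $s=\Re q\in L$,
$$m(q)=s+O(\eta),\qquad u:=\frac{\Im m(q)}{\Im q}=1-\frac{\eta^2}{|q-a|^2}\in[0,1].$$
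Since $\Im T(m)=T'(\Re m)\,\Im m$, we obtain, uniformly on $\Gamma$,
\begin{align*}
|q|^2\,\frac{\Im X(q)}{\Im q}&=-t\,\Re T(m(q))+u\,(|q|^2+ts)\,T'(\Re m(q))\\
&=-(1-u)\,tT(s)+uP(s)+O(\eta).
\end{align*}
By \eqref{onL}, this is negative if $\eps$ is small enough. So $X(\Gamma)\subset\C^+$, and \eqref{cont} holds along $\Gamma$ by analytic continuation. At the end point $a-i\eta$ we have $u=0$. Hence $M_{\nu^2}$ takes a real value at a non-real point. But
$$\Im M_{\nu^2}(z)=\Im z\int\frac{x}{|1-zx|^2}\,\ud\nu^2(x),$$
so $\nu=\delta_0$. This means $te_1=\eps e_r$, which is false since $r\ne1$.
\end{proof}

We record the properties of $\theta_\la$ that we shall need. By \eqref{thetas}, it is continuous, decreases strictly from $1$ to $0$ on $[0,1]$, and increases strictly from $0$ to $+\infty$ on $[1,+\infty)$. So the values which it takes exactly twice are those of $(0,1]$, and each value greater than $1$ is taken once. Moreover,
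\begin{equation}\label{asympt}
\lim_{r\to1}\frac{\theta_\la(r)}{(r-1)^2}=\frac1{1+\la},\qquad\lim_{r\to0^+}\frac{1-\theta_\la(r)}{r}=\begin{cases}2&\text{if }\la<1,\\3&\text{if }\la=1.\end{cases}
\end{equation}

\subsection{Proof of Theorem \ref{unique}}

\begin{lem}\label{determined}
Let $\la,\ka\in[0,1]$. Two continuous morphisms $f,f'$ from $(\Ps,\arc)$ to $(\Ps,\bxp_\ka)$ which agree on the Poisson laws are equal.
\end{lem}

\begin{proof}
Apply Lemma \ref{perturb} with $t=2$ and $\rho\in(1,2)$. The function $z=q/(2+q)$ is analytic near $\overline\Omega$. By Cauchy's estimates, there are $B,\delta'>0$ with the following property: if $v$ is analytic near the disc $\{|z|\le B\}$, real on the real axis, zero at $0$ and bounded by $\delta'$ on this disc, then $2e_1+v$ is the transform of a compactly supported law.

Let $\nu\in\Ps$ have compact support. For $c>0$ small, $v(z)=C^\la_\nu(cz)$ satisfies these conditions with the bound $\delta'/2$. On the disc, $v$ is a uniform limit of real polynomials without constant term. For distinct $x_0,\dots,x_k\in(0,1/B)$, the function $z^{k+1}/\prod_j(1-x_jz)$ is a real linear combination of $e_{x_0},\dots,e_{x_k}$, and it tends uniformly to $z^{k+1}$ as the $x_j$ tend to $0$. So $v$ is the uniform limit of a sequence $(v_n)$ of real linear combinations of the functions $e_x$, $0<x<1/B$.

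For $n$ large, we can thus define laws $\pi$ and $\tau_n$ by
$$C^\la_\pi(cz)=2e_1(z),\qquad C^\la_{\tau_n}(cz)=2e_1(z)+v_n(z).$$
The law $\pi$ is Poisson. The moments of $\tau_n$ converge to those of the compactly supported law $\pi\arc\nu$, so $\tau_n\to\pi\arc\nu$. Separating the positive and negative coefficients of $v_n$, we can write $\tau_n\arc\alpha_n=\alpha_n'$, where $\alpha_n$ and $\alpha_n'$ are finite convolutions of Poisson laws. By cancellation, $f(\tau_n)=f'(\tau_n)$. By continuity, $f(\pi\arc\nu)=f'(\pi\arc\nu)$, and by cancellation again, $f(\nu)=f'(\nu)$. As compactly supported laws are dense, $f=f'$.
\end{proof}

In terms of transforms, the Bercovici-Pata correspondence is the identity of $\II$. If $\la\le\ka$, then $f_{\la,\ka}$ extends it by \eqref{sameC}, and Lemma \ref{determined} gives the uniqueness. Conversely, let $\Phi:\CC_\la\to\CC_\ka$ be a morphism which is the identity on $\II$. If $te_1-\eps e_r$ belongs to $\CC_\la$, then its image by $\Phi$ is $te_1-\eps e_r$, which therefore belongs to $\CC_\ka$. By Proposition \ref{threshold}, $\theta_\ka\le\theta_\la$. The first limit in \eqref{asympt} gives $\la\le\ka$.\hfill$\square$

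\subsection{Proof of Theorem \ref{noniso}}
Let $\la,\ka\in[0,1]$ and let $\Phi:\CC_\la\to\CC_\ka$ be an additive bijection. We prove that $\la=\ka$.

Infinite divisibility is an algebraic property, so $\Phi(\II)=\II$. For $E\in\II$ and $z<0$, the function $t\mapsto-\Phi(tE)(z)$ is additive and nonnegative on $[0,+\infty)$, hence linear. So $\Phi$ is a linear automorphism of the cone $\II$, and it permutes its extreme rays. By \eqref{LK}, these rays are generated by the functions $p_x=xe_x$ ($x>0$) and $p_0=e_0$. Thus there are a bijection $h$ of $[0,+\infty)$ and a positive function $w$ such that
$$\Phi(tp_x)=t\,w(x)\,p_{h(x)}\qquad(t,x\ge0).$$

Let $x>0$ and $y\ge0$. The substitution $z\mapsto z/x$ preserves $\CC_\la$. It changes $p_x$ into $e_1$, and $p_y$ into a positive multiple of $e_{y/x}$. By Proposition \ref{threshold}, $\theta_\la(y/x)$ is therefore the infimum of the numbers $t$ such that some positive multiple of $p_y$ divides $tp_x$ in $\CC_\la$. Since $\Phi$ and its inverse preserve divisibility,
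\begin{equation}\label{key}
\theta_\ka\Big(\frac{h(y)}{h(x)}\Big)=w(x)\,\theta_\la\Big(\frac yx\Big)\qquad\text{whenever $x>0$, $h(x)>0$, $y\ge0$.}
\end{equation}
Fix such an $x$ and consider both sides as functions of $y$. The set of values taken exactly twice is $(0,1]$ on the left and $(0,w(x)]$ on the right. Hence $w(x)=1$. Taking $y=0$, we get $\theta_\ka(h(0)/h(x))=1$ for all these $x$. If $h(0)$ were positive, $\theta_\ka$ would take the value $1$ infinitely often. So $h(0)=0$, and \eqref{key} becomes
$$\theta_\ka\Big(\frac{h(rx)}{h(x)}\Big)=\theta_\la(r)\qquad(r,x>0).$$

For $r$ large, $\theta_\la(r)>1$, and this equation determines $k(r):=h(rx)/h(x)$. It shows that for such $r$, $k(r)$ does not depend on $x$ and is a continuous, strictly increasing function of $r$. Every positive number is a quotient of two large ones, so $k(r)$ is independent of $x$ for all $r>0$. Then $k$ is multiplicative, and therefore $k(r)=r^\alpha$ for some $\alpha>0$. We have obtained
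$$\theta_\ka(r^\alpha)=\theta_\la(r)\qquad(r>0).$$
The second limit in \eqref{asympt} forces $\alpha=1$, and the first one then gives $\la=\ka$.

Finally, we have shown that $\Phi(tp_x)=tp_{h(1)x}$ for all $t,x>0$. So on the Poisson laws, any automorphism $\Phi$ agrees with the dilation by $\sqrt{h(1)}$. Dilations are continuous automorphisms, so if $\Phi$ is continuous, it is equal to this dilation by Lemma \ref{determined}.\hfill$\square$

\end{document}
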